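# A Short Proof of NP-Hardness for the Max-Potency Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments can narrow the bounds on a partially identified causal query, but a budget usually permits only a few of them. Maringgele and Etesami (2026) call the choice of the best affordable set the *max-potency problem* and prove it NP-hard. We give a shorter, self-contained proof. A knapsack item becomes a stratum of the population, and a trial in that stratum removes a fixed share of the bound width whatever its result. The argument needs no counterfactual bound formulas, no district factorization and no optimization over experimental outcomes. It establishes hardness on one fixed three-node graph, for the query $P(Y=1\mid do(X=1))$ and a strictly positive observational distribution given as a table. The same population also shows that, unless P = NP, no positive fraction of the optimal potency can be guaranteed in polynomial time.

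## 1 Introduction

Under hidden confounding, observational data typically confine a causal effect to an interval (Manski, 1990). An analyst who wants a narrower interval must pay for experiments, and must choose them before their results are known. Maringgele and Etesami (2026) score a set of experiments by its *epistemic potency*, the reduction in width that it is certain to deliver. Their Theorem 4.1 states that maximizing potency under a budget is NP-hard.

Their proof encodes each knapsack item in a separate confounded treatment–outcome pair, and most of its length goes into computing potencies. This raises a question: *can the reduction be arranged so that there is almost nothing to compute?* It can, by making the query a sum of freely varying terms and letting each experiment reveal one term.

This note contributes the following:

- We describe a stratified population in which the unknown interventional probabilities fill a box (Section 3). This is the only causal fact we need.
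- We deduce that max-potency is NP-hard, already on a fixed graph with a tabular observational distribution (Section 4).
- We use the same box to exclude every multiplicative approximation guarantee, even for unit costs (Section 5). The proof of the main theorem does not depend on this addition.

### 1.1 Related Work

The argument joins a classical causal bound to a known selection problem for intervals.

**Experimental design.** The closest work is Maringgele and Etesami (2026, Appendix E). We keep their use of knapsack, with weights as costs and values as potencies. Their query is a sum of probabilities of necessity and sufficiency. To evaluate it, they take the bounds of Tian and Pearl (2000), optimize out an unmeasured marginal, and maximize a piecewise-linear width over the outcome, for a specially tuned family of distributions. A district factorization then shows that potencies add across pairs. In our instances the width does not depend on the outcome, and additivity is the fact that interval lengths add. For point identification, Akbari et al. (2025) prove that minimum-cost intervention design is NP-hard.

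**Partial identification and causal bounds.** Duarte et al. (2024) compute sharp bounds in discrete models by polynomial programming, and Zaffalon et al. (2024) show that computing causal bounds is NP-hard in general. Our instances have easy bounds, so all of their difficulty lies in the selection. The intervals in Lemma 3.1 are the worst-case bounds of Manski (1990), applied stratum by stratum; we include the proof.

**Selecting measurements.** Olston and Widom (2000) observed, in a database setting, that choosing which interval-valued summands to refresh in order to narrow a sum is a knapsack problem. Section 4 realizes their observation in a causal model. Section 5 combines the exact-cover reduction for sparse linear systems (Natarajan, 1995) with the differencing of sums familiar from statistical databases (Denning et al., 1979).

## 2 Preliminaries

**Causal models.** A structural causal model (SCM) has independent latent variables and one structural equation for each observed variable. An acyclic directed mixed graph $\mathcal G$ specifies which arguments the equations may use: a directed edge permits an observed parent, and a bidirected edge permits a shared latent one. The intervention $do(X=1)$ replaces the equation of $X$ by the constant $1$, and $Y_1$ denotes the resulting value of $Y$. An SCM is *compatible* with $(\mathcal G,P)$ if it respects $\mathcal G$ and has observational distribution $P$.

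**Hard problems.** We use two NP-complete problems (Karp, 1972; Garey and Johnson, 1979, problems MP9 and SP2).

- *Knapsack:* given positive integers $v_1,\dots,v_n$, $w_1,\dots,w_n$, $B$ and $K$, decide whether some $S\subseteq\{1,\dots,n\}$ has $\sum_{i\in S}w_i\le B$ and $\sum_{i\in S}v_i\ge K$.
- *Exact cover by 3-sets* (Section 5 only): given a family $\mathcal C$ of three-element subsets of $\{1,\dots,3q\}$, decide whether $q$ of them partition $\{1,\dots,3q\}$.

## 3 Causal Bounds in a Stratified Population

**Setup.** We use the definitions of Maringgele and Etesami (2026). The query $\theta$ and each candidate experiment in a set $\mathcal A$ are real-valued causal quantities. Performing $a\subseteq\mathcal A$ reveals the vector $p$ of values of its members. Let $L_\theta(a,p)$ and $U_\theta(a,p)$ be the sharp lower and upper bounds on $\theta$ over the compatible SCMs that produce $p$. The *worst-case width* and the *potency* of $a$ are

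$$
\mathcal W_\theta(a)=\max_p\,\bigl(U_\theta(a,p)-L_\theta(a,p)\bigr),
\qquad
pot_\theta(a)=\mathcal W_\theta(\emptyset)-\mathcal W_\theta(a),
$$

where $p$ ranges over the outcomes that some compatible SCM produces. A set of zero potency is *useless*.

**The population.** Let $\mathcal G_0$ be the graph

$$
Z\to Y\leftarrow X,\qquad X\leftrightarrow Y,
$$

with binary treatment $X$, binary outcome $Y$ and stratum $Z\in\{1,\dots,n\}$. For a positive probability vector $\pi$, set

$$
P_\pi(Z=i,X=x,Y=y)=\pi_i/4\qquad\text{for all } i,x,y.
$$

Thus $X$ and $Y$ look like independent fair coins in every stratum. A trial that treats stratum $i$ reveals

$$
t_i:=P\bigl(Z=i,\,Y=1\mid do(X=1)\bigr).
$$

**Lemma 3.1 (Box).** *Over the SCMs compatible with $(\mathcal G_0,P_\pi)$, the vector $(t_1,\dots,t_n)$ takes exactly the values in $\prod_{i=1}^n[\pi_i/4,\;3\pi_i/4]$.*

Intuitively, half of each stratum went untreated, and the data say nothing about how that half would respond to treatment. The proof is in Appendix A.1.

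## 4 The Max-Potency Problem

Given $\mathcal G$, $P$, $\theta$, $\mathcal A$, a nonnegative cost function $c$ on subsets of $\mathcal A$ and a budget $B$, the problem is

$$
\max_{a\subseteq\mathcal A}\ pot_\theta(a)\quad\text{s.t.}\quad c(a)\le B.
$$

Its decision version asks whether the optimum reaches a given rational threshold.

**Theorem 4.1.** *The max-potency problem is NP-hard. This holds even when the graph is $\mathcal G_0$, the distribution is a strictly positive table, $\theta=P(Y=1\mid do(X=1))$, every candidate is a single interventional probability, costs are additive, and potency can be evaluated in polynomial time.*

The first sentence is the theorem of Maringgele and Etesami. To prove it, we give each knapsack item a stratum whose size is proportional to the item's value. Since $\theta=t_1+\dots+t_n$, revealing $t_i$ shortens the range of $\theta$ by exactly $\pi_i/2$. The details are in Appendix A.2.

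**Example 4.2.** Take values $(3,4,5)$, weights $(2,3,4)$ and $B=5$. Then $\pi=(3,4,5)/12$, and the observational bounds are $\theta\in[1/4,3/4]$. The affordable sets are listed below.

| Experiment set $a$ | $\mathcal W_\theta(a)$ | $pot_\theta(a)$ | Cost |
|---|---|---|---|
| $\emptyset$ | $12/24$ | $0$ | $0$ |
| $\{t_1\}$ | $9/24$ | $3/24$ | $2$ |
| $\{t_2\}$ | $8/24$ | $4/24$ | $3$ |
| $\{t_3\}$ | $7/24$ | $5/24$ | $4$ |
| $\{t_1,t_2\}$ | $5/24$ | $7/24$ | $5$ |

The best design treats strata 1 and 2, which is also the best knapsack packing.

**Remark 4.3.** The earlier reduction uses $2n$ binary variables, so it relies on supplying $P$ in product form rather than as a table of $4^n$ entries. Our table has $4n$ entries, so either encoding will do. Moreover, our widths do not depend on the outcome. The theorem therefore also holds for the expected and best-case widths considered by Maringgele and Etesami (2026, Appendix D).

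Appendix B shows that all variables may be taken binary. It also runs the argument on the graph, query and experiments of the earlier reduction.

## 5 Hardness of Approximation

Knapsack admits arbitrarily good approximations, so Theorem 4.1 leaves room for an efficient near-optimal design. That room disappears once a trial may enroll a set $T$ of strata and report only the pooled probability $t_T:=\sum_{i\in T}t_i$. Such linear functionals are admissible candidates in the original formulation.

**Theorem 5.1.** *On $\mathcal G_0$, with a uniform observational distribution and unit costs, it is NP-hard to distinguish the following two cases:*

1. *some affordable set reduces a positive observational width to zero;*
2. *every affordable set is useless.*

*Unless P = NP, no polynomial-time algorithm always finds an affordable set of positive potency when one exists.*

The query concerns one stratum, which is enrolled only in a trial on the whole population. To isolate it, the analyst must subtract all other strata, and the budget allows this only through an exact cover. See Appendix C.

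## 6 Conclusion

Max-potency contains knapsack because a population-level causal effect is a sum of stratum contributions that can vary independently. One description of their joint range proves NP-hardness and, with pooled trials, inapproximability.

**Limitations.** i) On the fixed graph $\mathcal G_0$, the support of $Z$ grows with the instance. ii) Like the earlier proof, the knapsack reduction gives only weak NP-hardness; the strong hardness in Theorem 5.1 uses pooled trials. iii) We do not revisit the pruning criteria of Maringgele and Etesami, which are independent of their hardness theorem.

## References

S. Akbari, J. Etesami, and N. Kiyavash. Optimal experiment design for causal effect identification. *Journal of Machine Learning Research*, 26, 2025.

D. E. Denning, P. J. Denning, and M. D. Schwartz. The tracker: A threat to statistical database security. *ACM Transactions on Database Systems*, 4(1):76–96, 1979.

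G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119(547):1778–1793, 2024.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

C. Olston and J. Widom. Offering a precision-performance tradeoff for aggregation queries over replicated data. In *Proceedings of VLDB*, pages 144–155, 2000.

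J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning*, 171, 2024.

# Appendix

## A Proof of NP-hardness

### A.1 The box

*Proof of Lemma 3.1.* In any compatible SCM, intervening on $X$ leaves $Z$ unchanged, and $Y_1=Y$ whenever $X=1$. Hence

$$
t_i=P(Z=i,X=1,Y=1)+P(Z=i,X=0,Y_1=1).
$$

The first term equals $\pi_i/4$, and the second lies between $0$ and $P(Z=i,X=0)=\pi_i/2$.

Conversely, fix $s\in[0,1]^n$ and draw $Z$ from $\pi$. Independently of $Z$, let the confounder of $X$ and $Y$ consist of independent bits $C,D,E_1,\dots,E_n$, where $C$ and $D$ are fair and $P(E_i=1)=s_i$. Define

$$
X:=C,\qquad
Y:=\begin{cases}D&\text{if }X=C,\\ E_Z&\text{otherwise.}\end{cases}
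$$

Without intervention $(X,Y)=(C,D)$, so this SCM is compatible. Under $do(X=1)$, we have $Y=D$ if $C=1$ and $Y=E_Z$ if $C=0$. Thus $t_i=\pi_i(1/4+s_i/2)$, and varying $s$ gives the whole box. ∎

### A.2 The reduction

*Proof of Theorem 4.1.* Given a knapsack instance, put $\sigma=\sum_i v_i$ and $\pi_i=v_i/\sigma$. Use the graph $\mathcal G_0$, the distribution $P_\pi$ and the query

$$
\theta=P(Y=1\mid do(X=1))=t_1+\dots+t_n.
$$

The candidates are $t_1,\dots,t_n$, the cost of $a_S=\{t_i:i\in S\}$ is $\sum_{i\in S}w_i$, and the budget is $B$. This instance can be written down in polynomial time.

Performing $a_S$ fixes the coordinates in $S$. By Lemma 3.1, the other coordinates still range freely over their intervals. So, whatever the outcome, $\theta$ ranges over an interval of length $\sum_{i\notin S}\pi_i/2$. Therefore

$$
pot_\theta(a_S)=\frac12-\sum_{i\notin S}\frac{\pi_i}{2}=\frac1{2\sigma}\sum_{i\in S}v_i .
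$$

An affordable set of potency at least $K/(2\sigma)$ thus exists if and only if the knapsack instance has a solution. The same formula evaluates potency in polynomial time, so finding an optimal set is NP-hard too. ∎

## B Variants of the Construction

**Binary variables.** Add items of value $1$ and weight $B+1$ until $n=2^k$ with $k\ge1$. This at most doubles $n$ and does not change the answer. Replace $Z$ by bits $Z_1,\dots,Z_k$, with edges $Z_j\to Z_l$ for $j<l$ and $Z_j\to Y$ for all $j$. The complete directed acyclic graph on the bits realizes every distribution $\pi$, no bit is a descendant of $X$, and the event $Z=i$ is a conjunction of bit values. Appendix A therefore applies unchanged. The table remains strictly positive and of polynomial size.

**Disjoint confounded pairs.** Maringgele and Etesami use $n$ disjoint pairs $X_i\to Y_i$, $X_i\leftrightarrow Y_i$. Write $Y_{i,x}$ for the value of $Y_i$ under $do(X_i=x)$. Their candidates are $\tau_i=P(Y_{i,1}=1)$, and their query is $\theta=\sum_iP(Y_{i,1}=1,\,Y_{i,0}=0)$. Keep all of these, but take independent pairs with $P(X_i=0)=\pi_i$ and $P(Y_i=1)=0$.

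Almost surely, $Y_{i,1}=1$ forces $X_i=0$, and hence $Y_{i,0}=Y_i=0$. So $\theta=\sum_i\tau_i$ and $\tau_i\in[0,\pi_i]$. Every point of $\prod_i[0,\pi_i]$ is attained: take independent bits with $P(C_i=0)=\pi_i$ and $P(E_i=1)=s_i$, and set

$$
X_i:=C_i,\qquad Y_i:=X_i(1-C_i)E_i .
$$

This SCM is compatible and has $\tau_i=\pi_is_i$. As in Appendix A.2, the potency of $\{\tau_i:i\in S\}$ is $\sum_{i\in S}\pi_i$, which again encodes knapsack. In this variant the distribution is given in product form and is not strictly positive.

## C Proof of Theorem 5.1

*Proof.* Given an exact-cover instance $\mathcal C$, let $n=3q+1$ and let $\pi$ be uniform. By Lemma 3.1, $(t_1,\dots,t_n)$ ranges over $[\ell,u]^n$, where $\ell=1/(4n)$ and $u=3/(4n)$. Take $\theta=t_n$, so that $\mathcal W_\theta(\emptyset)=u-\ell>0$. The candidates are $t_T$ for $T\in\mathcal C$, together with $t_{\mathrm{all}}=t_1+\dots+t_n$. Each costs $1$, and the budget is $q+1$.

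An affordable set $a$ falls into one of three cases.

1. *It contains $t_{\mathrm{all}}$, and its triples cover $\{1,\dots,3q\}$.* There are at most $q$ triples, so they form a partition. Then $\theta=t_{\mathrm{all}}-\sum_Tt_T$, summed over these triples, and $\mathcal W_\theta(a)=0$.
2. *It contains $t_{\mathrm{all}}$, and its triples miss some $j\le3q$.* Take two points of the box with $(t_j,t_n)=(\ell,u)$ and $(t_j,t_n)=(u,\ell)$ that agree elsewhere.
3. *It omits $t_{\mathrm{all}}$.* Take two points with $t_n=\ell$ and $t_n=u$ that agree elsewhere.

In cases 2 and 3, the two points give the same outcome for every experiment in $a$, while their values of $\theta$ differ by $u-\ell$. Hence $\mathcal W_\theta(a)=u-\ell$, and $a$ is useless.

A set as in case 1 exists exactly when $\mathcal C$ has an exact cover, which proves the first claim. Any affordable set of positive potency displays such a cover, which proves the second. ∎
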